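# Contextual Reserve Pricing under the Winner's Curse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller learns contextual reserve prices in repeated second-price auctions in which each buyer's valuation depends on the signals of his rivals. The winner's curse makes entry an unknown function of the reserve, so bids collected at one reserve no longer determine the revenue of another. Treating reserves as bandit arms gives regret of order $T^{2/3}$. We show that $O(\sqrt T\log T)$ is attainable in the symmetric equilibrium of a non-parametric Milgrom–Weber model with linear contexts. Our policy measures the gap between a reserve and the lowest bid it attracts. It needs the two highest submitted bids, and only the sale price when signals are independent. The cost of interdependence is experimentation: with at most $K$ distinct reserves, the minimax regret is $T/K+\sqrt T$ up to a logarithmic factor. The lower bound holds even if the seller knows the distribution of zero-reserve bids and may isolate buyers.

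## 1. Introduction

We study how to learn reserve prices from buyers who are unsure what an item is worth to them. In online advertising, each advertiser holds his own data on a user, and would revise his estimate if he saw the data of his rivals. Winning is then bad news, and winning unopposed is worse. A buyer may therefore stay out of an auction even though the bid he would have placed without a reserve exceeds the reserve.

Our starting point is the model of Golrezaei, Jaillet and Liang (2019), where a valuation is a common term $\langle\beta,x\rangle$ plus non-parametric noise. They call this model interdependent, but each of its buyers knows his own valuation. Their policy NPAC-S combines a few phases with random isolation of single buyers and has regret $\widetilde O(\sqrt T)$. They attribute the improvement over $T^{2/3}$ to the observation of all bids. We ask whether bids retain this power when valuations are interdependent in the sense of Milgrom and Weber (1982).

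An example shows what can go wrong. Two buyers have independent uniform signals on $[0,1]$, and the item is worth their average. Without a reserve, bids are uniform. A seller who reads them as private values sets the reserve $1/2$ and earns $25/81$, less than the $1/3$ she earned before. The optimal reserve is $3/10$.

There are three obstacles. (i) Entry at a reserve must be learned by trying that reserve or one close to it, and about $\sqrt T$ reserves compete. (ii) Entry depends on $r-\langle\beta,x\rangle$, so experiments must be shared across contexts while $\beta$ is unknown. (iii) Buyers who stay out submit nothing, so $\beta$ must be estimated from data censored at unknown, context-dependent levels.

**Main contribution.** We propose *Gap-Aware Pricing* (GAP). In equilibrium, a reserve changes who bids but not how much they bid. It is therefore summarized by one number, the lowest bid it can attract. In the example, a reserve $r$ attracts no bid below $4r/3$. This number is an endpoint of a support, and $n$ trials determine it to within probability mass $\widetilde O(1/n)$. All other quantities can be estimated jointly across reserves.

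Theorem 1 shows that GAP has regret $T/K+O(\sqrt T\log T)$ with $K$ distinct reserves. Signals may be affiliated, and no hazard-rate condition is needed. Theorem 2 obtains the same rate from sale prices alone when signals are independent. Theorem 3 gives the lower bound $\Omega(T/K+\sqrt T)$. Thus a $\sqrt T$ rate requires about $\sqrt T$ distinct reserves, whereas $O(\log\log T)$ per context suffice under private values. The theorem also shows that a seller who sees only who entered has regret $\Omega(T^{2/3})$.

The upper bounds concern the symmetric equilibrium of each auction. For buyers who discount, repeating it is an approximate equilibrium of the whole game, with error exponentially small in $\sqrt T$ (Proposition 2). We make no claim about asymmetric or collusive equilibria.

**Related literature.** Cesa-Bianchi, Gentile and Mansour (2015) obtain $\widetilde O(\sqrt T)$ regret from sale prices, for i.i.d. private values without contexts. Kanoria and Nazerzadeh (2021) and Golrezaei et al. (2019) obtain this rate with contexts and strategic buyers. All three use the fact that the value distribution, which bids reveal, determines the revenue of every reserve.

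Under interdependence, Tang (2011) derives bounds on revenue at untried reserves from bid distributions. The gap above the reserve goes back to Milgrom and Weber (1982), and Hendricks, Pinkse and Porter (2003) discuss using it to detect common values. We know of no earlier regret analysis of reserve prices in this model. The best guarantee we know to apply is that of a bandit algorithm on a price grid, as in Kleinberg and Leighton (2003). Table 1 compares these results, and Appendix A credits the techniques we borrow.

| Work | Valuations | Context | Feedback | Regret |
|---|---|---|---|---|
| Cesa-Bianchi et al. (2015) | private | no | price | $\widetilde O(\sqrt T)$ |
| Golrezaei et al. (2019) | private | yes | all bids | $\widetilde O(\sqrt T)$ |
| Bandit on a price grid | interdependent | no | price | $\widetilde O(T^{2/3})$ |
| Theorem 1 | interdependent, affiliated signals | yes | top two submitted bids | $\widetilde O(\sqrt T)$ |
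| Theorem 2 | interdependent, independent signals | yes | price | $\widetilde O(\sqrt T)$ |

*Table 1. Regret guarantees for learning a common reserve price.*

## 2. Preliminaries

**Notation.** We write $\mathbb I\{\cdot\}$ for indicators and $z_+=\max\{z,0\}$. Superscripts $+$ and $-$ mark the largest and second-largest entries of a vector.

There are $T\ge3$ periods and $N\ge2$ buyers. Contexts $x_t\in\mathcal X\subset\mathbb R^d$ are i.i.d. with positive definite covariance $\Sigma$, and
$$(x-x')^\top\Sigma^{-1}(x-x')\le\kappa\qquad\text{for all }x,x'\in\mathcal X .$$
If $\|x\|_\infty\le x_{\max}$, one can take $\kappa=4dx_{\max}^2/\lambda_{\min}(\Sigma)$. Translating by any one context, we assume $0\in\mathcal X$.

**Buyer valuation model.** Buyer $i$ privately observes a signal $s_{i,t}\in[0,1]$. The signal vectors are i.i.d. over time and independent of the contexts. Their density is positive, continuous, symmetric and affiliated (log-supermodular), with uniform marginals. Valuations are
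$$v_{i,t}=y(x_t)+u(s_{i,t},s_{-i,t}),\qquad y(x)=\langle\beta,x\rangle ,$$
and lie in $[0,1]$ for all contexts and signals. The function $u$ is continuous, nondecreasing, and symmetric in the rivals' signals. It satisfies
$$u(s+h,\cdot)-u(s,\cdot)\ge h/c_f\qquad(0\le s\le s+h\le1).\tag{1}$$
It follows that $u\in[0,1]$, $|y|\le1$ and $c_f\ge1$.

Up to scale, the valuations of Golrezaei et al. (2019) are the case of independent signals and $u=F^{-1}(s_i)$. Condition (1) is then their bound $c_f$ on the noise density. Buyers know the model. The seller knows only $T$, $N$, $\kappa$ and $c_f$.

**Repeated contextual second-price auctions with reserve.** The context $x_t$ is public, and the seller announces a reserve $r_t\ge0$. Each buyer abstains or bids at least $r_t$. The highest bidder wins. He pays the second-highest bid, or $r_t$ if he is alone.

**Buyers' bidding behavior.** Define
$$b(s)=\mathbb E\big[u\mid s_1=s,\ \max_{j\ne1}s_j=s\big],\qquad w(s)=\mathbb E\big[u\mid s_1=s,\ \max_{j\ne1}s_j\le s\big],$$
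where $u=u(s_1,s_{-1})$. Milgrom and Weber (1982, Section 7) show that the following is a symmetric equilibrium of one auction:
$$\text{a buyer with signal }s\text{ enters iff }y(x)+w(s)\ge r,\text{ and then bids }y(x)+b(s).\tag{2}$$
We assume that buyers follow (2). Under private values $w=b$, and (2) is truthful bidding.

## 3. Benchmark and Seller's Regret

Let $\sigma(z)=\inf\{s\in[0,1]:w(s)\ge z\}$, with $\inf\emptyset=1$. Almost surely, a buyer enters exactly when his signal is at least the *screening level* $\sigma(r-y(x))$. For $a\in[0,1]$, put
$$P(a)=\mathbb P(s^+\ge a>s^-),\qquad S(a)=\mathbb P(s^-\ge a),\qquad M(a)=\mathbb E[b(s^-)\mathbb I\{s^-\ge a\}].$$

**Proposition 1 (Seller's revenue).**

(i) *The functions $b$ and $w$ are continuous, $w\le b$, and each increases by at least $h/c_f$ over an interval of length $h$. Hence $\sigma$ is nondecreasing and $c_f$-Lipschitz.*

(ii) *The expected revenue of reserve $r$ at context $x$ is*
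$$\mathsf{rev}(x,r)=rP(a)+y(x)S(a)+M(a),\qquad a=\sigma(r-y(x)).$$

(iii) *If $0\le r'\le r$, then $\mathsf{rev}(x,r')\ge\mathsf{rev}(x,r)-(r-r')$. Moreover, $\mathsf{rev}(x,0)\ge1/(4c_f)$.*

The proof is in Appendix B.

**Definition 1 (Benchmark and regret).** The benchmark knows the model and posts the best reserve for each context. The regret of a policy is
$$\mathsf{Regret}(T)=\sum_{t=1}^T\mathbb E\Big[\sup_{r\ge0}\mathsf{rev}(x_t,r)-\text{revenue in period }t\Big].$$

**Remark 1.** Zero-reserve auctions reveal $\beta$, $b$, $P$, $S$ and $M$. Under private values they also reveal $\sigma$, the inverse of $b$. Here $\sigma$ is a further unknown function.

## 4. The GAP Policy

We describe the policy, explain its design, and then bound its regret.

**The GAP policy.** In phase $\ell$, the policy holds a set $A_\ell(x)$ of candidate reserves for each context. It also holds an estimate $\hat y_\ell$ of $y$, with intended accuracy $\delta_\ell$. Pairs $(x,r)$ with similar screening levels are grouped into *cells*
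$$c(x,r)=\lfloor (r-\hat y_\ell(x))/\delta_\ell\rfloor .$$
We will have $r-\hat y_\ell(x)\in[-1,2)$ and $\delta_\ell\le1$, so there are at most $5/\delta_\ell$ cells. We omit the phase from the notation for cells and their statistics.

---

**Algorithm 1: Gap-Aware Pricing with $K$ reserves**

Set $L=\lceil3\log T\rceil$, $q=1/(4c_f)$, $k=2\lceil L/q\rceil$ and $n_\ell=2^{\ell-1}\lceil\sqrt T\rceil$. Start with $A_1(x)=\{0,\frac1K,\dots,\frac{K-1}K\}$, $\hat y_1=0$ and $\delta_1=1$. For $\ell=1,2,\dots$, until period $T$:

1. **Floor periods.** For $n_\ell$ periods, post $\min A_\ell(x_t)$.

2. **Probe periods.** For $n_\ell$ periods, post the $r\in A_\ell(x_t)$ whose cell has been probed least often in this phase. Break ties toward the smaller reserve.

3. **Quiet periods.** For $n_\ell$ periods, post $\min A_\ell(x_t)$ and keep no record of the bids.

4. **Estimate revenue.** The *residuals* $e_t^+\ge e_t^-$ are the two highest submitted bids minus $\hat y_\ell(x_t)$. A missing bid has residual $-\infty$. For each cell $c$:
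   - Let $p_c$ be the number of probe periods in cell $c$, and $\lambda_c$ their smallest finite residual ($+\infty$ if there is none).
   - Let $\mathcal T_c$ be the set of floor periods whose cell is at most $c$, and $m_c=|\mathcal T_c|$.
   - Let $\hat P_c$, $\hat S_c$, $\hat M_c$ be the averages over $\mathcal T_c$ of $\mathbb I\{e_t^+\ge\lambda_c>e_t^-\}$, $\mathbb I\{e_t^-\ge\lambda_c\}$ and $e_t^-\mathbb I\{e_t^-\ge\lambda_c\}$. Empty averages and terms with a zero indicator equal $0$.

   With $c=c(x,r)$, define
$$\widehat{\mathsf{rev}}(x,r)=r\hat P_c+\hat y_\ell(x)\hat S_c+\hat M_c,\qquad \omega(x,r)=Nc_f\delta_\ell+\frac L{1+p_c}+\sqrt{\frac L{1+m_c}} .$$

5. **Eliminate.** Let $A_{\ell+1}(x)$ consist of the $r\in A_\ell(x)$ with
$$\widehat{\mathsf{rev}}(x,r)+55\,\omega(x,r)\ge\max_{r'\in A_\ell(x)}\big[\widehat{\mathsf{rev}}(x,r')-55\,\omega(x,r')\big].$$

6. **Update the estimate of $\beta$.** Form $B=\lfloor n_\ell/k\rfloor$ disjoint blocks of $k$ consecutive floor periods. Set $\delta_{\ell+1}=\min\{1,29\kappa\sqrt{L/B}\}$, read as $1$ if $B=0$. If $\delta_{\ell+1}=1$, set $\hat y_{\ell+1}=0$. Otherwise let $Y_t$ be the highest bid ($0$ if there is none), let $\bar x_{\mathcal B}$ be the mean context of block $\mathcal B$, and choose
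$$\hat\beta\in\arg\min_{\gamma\in\mathbb R^d}\ \sum_{\mathcal B}\ \max_{t\in\mathcal B}\big(Y_t-\langle\gamma,x_t-\bar x_{\mathcal B}\rangle\big).\tag{3}$$
   Let $\hat y_{\ell+1}(x)$ be $\langle\hat\beta,x\rangle$ clipped to $[-1,1]$.

---

**Remark 2.** Problem (3) is a linear program. It has a solution because each maximum is at least the block average of $Y_t$. The set $A_\ell(x_t)$ can be computed from the stored cell statistics in $O((K+d)\log T)$ operations.

**Motivation for the design of GAP.** Floor periods reveal the bid distribution above every screening level still under consideration. They give the square-root term of $\omega$, and all candidates share them. Probe periods locate the point at which each candidate cuts this distribution. They are spread over many cells, which is affordable because their error decays as $1/p_c$.

Estimator (3) deals with censoring. A floor reserve is no higher than the best candidate, so it sells with probability at least $q$. The two periods with the strongest signals in each block are then uncensored with high probability, and our analysis needs only those two.

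Quiet periods delay the effect of bids on reserves. This has the following consequence.

**Proposition 2 (Forward-looking buyers).** *Suppose buyers discount by $\eta\in(0,1)$ and all rivals of buyer $i$ follow (2). After any history in any period $t$, no continuation strategy improves on (2) for buyer $i$ by more than $\eta^{\sqrt T}/(1-\eta)$, in expected utility discounted to period $t$.*

**Bounding the regret of GAP.** We state the guarantee first and then the lemmas behind it. Implied constants are absolute.

**Theorem 1 (Regret of GAP).** *GAP posts at most $K$ distinct reserves and satisfies*
$$\mathsf{Regret}(T)\le \frac TK+O\big(Nc_f^{3/2}\kappa\sqrt T\log T\big).$$
*In particular, $K=\lceil\sqrt T\rceil$ gives regret $O(Nc_f^{3/2}\kappa\sqrt T\log T)$.*

Let $r^\circ(x)$ be the smallest maximizer of $\mathsf{rev}(x,\cdot)$ on $A_1(x)$. Call phase $\ell$ *sound* if $r^\circ(x)\in A_\ell(x)$ and $|\hat y_\ell(x)-y(x)|\le\delta_\ell$ for all $x$. The next three lemmas concern a completed phase, conditionally on the history before it.

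**Lemma 1 (Estimating $\beta$ under unknown censoring).** *If phase $\ell$ is sound, then $\sup_x|\hat y_{\ell+1}(x)-y(x)|\le\delta_{\ell+1}$ with probability at least $1-(2B+1)e^{-L}$.*

**Lemma 2 (Estimating revenue from the lowest bid).** *If phase $\ell$ is sound, the following holds with probability at least $1-45e^{-L}/\delta_\ell$. For all $x$ and $r\in A_\ell(x)$, with $c=c(x,r)$ and $a=\sigma(r-y(x))$,*
$$\max\{|\hat P_c-P(a)|,\ |\hat S_c-S(a)|,\ |\hat M_c-M(a)|\}\le18\,\omega(x,r).$$
*Consequently $|\widehat{\mathsf{rev}}(x,r)-\mathsf{rev}(x,r)|\le55\,\omega(x,r)$.*

**Lemma 3 (Sharing experiments across contexts).** *Let $\bar\omega_\ell(x)=\max_{r\in A_\ell(x)}\omega(x,r)$. If $\delta_\ell<1$ and $x$ is a fresh context, then $\mathbb E\,\bar\omega_\ell(x)\le5Nc_f\delta_\ell$.*

**GAP with sale prices only.** With independent signals, $S(a)$ determines $P(a)$, and the highest bid is not needed.

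**Theorem 2 (Price feedback).** *Suppose signals are independent across buyers and the seller observes only her revenue in each period. A variant of GAP with at most $K$ distinct reserves has regret at most $T/K+O(Nc_f^3\kappa\sqrt T\log T)$. Proposition 2 holds for this variant.*

All results of this section are proved in Appendix C.

## 5. Lower Bounds

For the lower bounds we strengthen the seller. She is told $\beta$, the signal distribution, the function $b$, and the function $s\mapsto\mathbb E[u\mid s_1=s]$. She may also announce an *isolation period*, in which one buyer faces a possibly random price. That buyer bids his expected valuation given his signal. Under private values, such a seller would have no regret.

**Theorem 3 (Lower bounds).** *Let $N=2$, $d=1$, $\kappa=4$ and $c_f=6$. For every policy of the strengthened seller, the following hold on some instance with independent signals.*

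(i) *If she observes all submitted bids and always uses at most $K$ distinct reserves outside isolation periods, then $\mathsf{Regret}(T)=\Omega(T/K+\sqrt T)$.*

(ii) *If she observes only who bid and their bids rounded down to multiples of $\Delta\in[T^{-1/2},1]$, then $\mathsf{Regret}(T)=\Omega(\Delta^{1/3}T^{2/3})$.*

The proof is in Appendix D. Part (i) matches Theorems 1 and 2 for every $K$, up to a factor $\log T$. Taking $K=T$ removes the restriction on the policy.

The hard instances have two contexts. Consider a policy that, like NPAC-S, fixes one reserve per context in each of $O(\log\log T)$ phases. By part (i), its regret in our model is $\Omega(T/\log\log T)$, however it uses announced isolation.

Part (ii) shows that the $\sqrt T$ rate requires bids recorded to precision about $T^{-1/2}$. At $\Delta=1$ the seller sees only entry, and the bandit rate $T^{2/3}$ returns.

# Appendices

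## A. Extended Literature Review

Posting the lowest surviving reserve is the idea of Cesa-Bianchi et al. (2015), who also recover the law of the highest bid from that of the second. Han, Zhou and Weissman (2020) use the lowest surviving action with i.i.d. contexts. Fast estimation from support boundaries is familiar in auction econometrics (Donald and Paarsch 1993).

Estimator (3) is a dispersion estimator in the spirit of Jaeckel (1972). As in Powell (1986), it relies on the part of the distribution that escapes censoring. Using delay against discounting agents follows Amin et al. (2013) and Haghtalab et al. (2022). Our lower bound hides a bump in a flat revenue curve, as Kleinberg and Leighton (2003) do. Our bump changes only the entry decision.

Marla, Xu and Zhou (2026) study offline learning from bids censored by past reserves. Their values are private, so the censoring point is known. Bergemann, Brooks and Morris (2020) show that other mechanisms can outperform standard auctions under common values. We keep the best reserve price as the benchmark.

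## B. Appendix for Section 3: Proof of Proposition 1

(i) By symmetry, $b(s)=\mathbb E[u\mid s_1=s_2=s,\ s_j\le s\text{ for }j\ge3]$. In this expression and in $w(s)$, substitute $s_j=sz_j$ for the coordinates constrained by inequalities. Each becomes a ratio of integrals of continuous functions over a fixed cube, with positive denominator. This gives continuity and defines both functions at $0$.

By (1), the function $u-s_1/c_f$ is nondecreasing. Lemma 4 in Appendix E then shows that $b(s)-s/c_f$ and $w(s)-s/c_f$ are nondecreasing. Raising the lower limit on $s_2$ from $0$ to $s$ in that lemma gives $w\le b$. Finally, $\sigma$ is the inverse of $w$ extended by constants.

(ii) The payment is $r$ if $s^+\ge a>s^-$, is $y(x)+b(s^-)$ if $s^-\ge a$, and is zero otherwise.

(iii) If two buyers enter at $r$, the price is the same at $r'$. If exactly one enters at $r$, the item sells at $r'$ for at least $r'$. This proves the first claim.

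At reserve zero everyone enters, and the price is $y(x)+b(s^-)\ge s^-/c_f$. The event $s^-\le a$ requires $N-1$ signals to be at most $a$. By Markov's inequality its probability is at most $Na/(N-1)\le2a$. Hence $\mathbb E s^-\ge1/4$. ∎

## C. Appendix for Section 4: Proof of Theorem 1

The proof has three steps: (i) reduce to the grid, (ii) show that all phases are sound, and (iii) add up the regret of the phases. Since $k\ge L$ and $\kappa\ge1$, step 6 of the algorithm gives
$$\min\{1,L/\sqrt{n_\ell}\}\le\delta_\ell=O\big(\kappa\sqrt{kL/n_\ell}\big)\qquad(\ell\ge2).\tag{4}$$

**(i) Reducing to the grid.** Reserves above $1$ earn nothing. By Proposition 1(iii), $\mathsf{rev}(x,r^\circ(x))\ge\sup_r\mathsf{rev}(x,r)-1/K$. It remains to bound the regret against $r^\circ$.

**(ii) Soundness.** Phase 1 is sound. Suppose a completed phase $\ell$ is sound and the conclusions of Lemmas 1 and 2 hold. Then $r^\circ(x)$ survives step 5, so phase $\ell+1$ is sound. Every $r\in A_{\ell+1}(x)$ has passed the comparison with $r^\circ(x)$, so
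$$\mathsf{rev}(x,r^\circ(x))-\mathsf{rev}(x,r)\le220\,\bar\omega_\ell(x).\tag{5}$$
We have $B\le T$ and $1/\delta_\ell\le\sqrt T$. Each phase therefore fails with probability $O(T^{-2})$, and (5) holds in all completed phases with probability $1-O(1/T)$.

**(iii) Cumulative regret.** A context in phase $\ell+1$ is independent of $\bar\omega_\ell$. By (5) and Lemma 3, each period of that phase has expected regret $O(Nc_f\delta_\ell+1/T)$ against $r^\circ$. This bound is trivial if $\delta_\ell=1$.

The first two phases last $O(\sqrt T)$ periods. By (4), the others contribute
$$O(1)+\sum_{\ell\ge2:\ n_\ell\le T}3n_{\ell+1}\,O\big(Nc_f\kappa\sqrt{kL/n_\ell}\big)=O\big(Nc_f\kappa\sqrt{kLT}\big).\tag{6}$$
Substituting $k=O(c_fL)$ completes the proof. ∎

### C.1. Proof of Lemma 1

The claim is trivial if $\delta_{\ell+1}=1$. Otherwise put $\tau=29\sqrt{\kappa L/B}$, so that $\tau\sqrt\kappa=\delta_{\ell+1}<1$. Write $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$.

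*Uncensored observations.* Prices are at most $1$, and $\mathsf{rev}(x,r^\circ(x))\ge\mathsf{rev}(x,0)\ge1/(4c_f)$. Thus $r^\circ(x)$ sells with probability at least $1/(4c_f)$. Define $a_0$ by $\mathbb P(s^+\ge a_0)=1/(4c_f)$. Then
$$\sigma(r-y(x))\le a_0\qquad\text{whenever }r\le r^\circ(x).\tag{7}$$
By soundness, this covers every floor period.

Let $\zeta_t=b(s_t^+)$. These variables are i.i.d., atomless, contained in $[0,1]$, and independent of the contexts. We have $Y_t\le y(x_t)+\zeta_t$, with equality if $\zeta_t\ge b(a_0)$. The latter event has probability $q$.

Each half of a block contains such a period with probability at least $1-e^{-L}$. So, with probability at least $1-2Be^{-L}$, equality holds at the two largest $\zeta_t$ of every block. Call this event $\mathcal U$.

*A lower bound on the objective.* In a given block, let $t_1$ and $t_2$ index the largest and second-largest $\zeta_t$. Put $G=\zeta_{t_1}-\zeta_{t_2}$ and $D=x_{t_2}-x_{t_1}$. At $\gamma=\beta-\theta$, the block's term in (3) equals
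$$\langle\beta,\bar x_{\mathcal B}\rangle+\max_{t\in\mathcal B}\big(Y_t-y(x_t)+\langle\theta,x_t-\bar x_{\mathcal B}\rangle\big).$$
On $\mathcal U$, the maximum at $\theta=0$ is $\zeta_{t_1}$. Keeping only $t_1$ and $t_2$, we see that the term exceeds its value at $\theta=0$ by at least
$$\phi_{\mathcal B}(\theta)=\langle\theta,x_{t_1}-\bar x_{\mathcal B}\rangle+(\langle\theta,D\rangle-G)_+ .$$
The functions $\phi_{\mathcal B}$ are defined whether or not $\mathcal U$ occurs, and are i.i.d. across blocks.

*Curvature.* Condition on the unordered pair $\{t_1,t_2\}$ and on the other $k-2$ values of $\zeta$. The two remaining values are then i.i.d. For $g\in(0,1]$, partition $[0,1]$ into $\lceil1/g\rceil\le2/g$ intervals of length at most $g$. By Cauchy–Schwarz, the two values share an interval with probability at least $g/2$. Hence $\mathbb P(G\le g)\ge g/2$, and
$$\mathbb E(z-G)_+=\int_0^z\mathbb P(G\le g)\,dg\ge z^2/4\qquad(0\le z\le1).$$
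The vector $x_{t_1}-\bar x_{\mathcal B}$ has mean zero. The vector $D$ is symmetric, has covariance $2\Sigma$, and is independent of $G$. If $\|\theta\|_\Sigma=\tau$, then $|\langle\theta,D\rangle|\le\tau\sqrt\kappa<1$, and so
$$\mathbb E\phi_{\mathcal B}(\theta)\ge\tfrac14\mathbb E\big[(\langle\theta,D\rangle_+)^2\big]=\tau^2/4 .$$

*Concentration.* On $\{\|\theta\|_\Sigma\le\tau\}$ we have $|\phi_{\mathcal B}|\le2\tau\sqrt\kappa$. Each of its two terms has Rademacher complexity at most $\tau\sqrt{\kappa/B}$, by Cauchy–Schwarz and contraction. By Lemma 5 in Appendix E, with probability at least $1-e^{-L}$,
$$\frac1B\sum_{\mathcal B}\phi_{\mathcal B}(\theta)\ge\frac{\tau^2}4-7\tau\sqrt{\frac{\kappa L}B}>0\qquad\text{for all }\|\theta\|_\Sigma=\tau .$$
When $\mathcal U$ also holds, the convex objective (3) is larger on this whole ellipsoid than at its center. Every minimizer therefore satisfies $\|\hat\beta-\beta\|_\Sigma<\tau$. Since $0\in\mathcal X$, we get $|\langle\hat\beta-\beta,x\rangle|\le\tau\sqrt\kappa$ on $\mathcal X$. Clipping does not increase the error. ∎

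### C.2. Proof of Lemma 2

Write $\delta=\delta_\ell$ and condition on all contexts of the phase. This fixes its reserves, cells and counts, while the signals remain i.i.d. A submitted bid with signal $s$ has residual within $\delta$ of $b(s)$.

Fix a cell $c$. If $m_c=0$, then $\omega\ge1$ and the claim is trivial, so assume $m_c\ge1$. Put $\bar a=\sigma((c+2)\delta)$. Any pair $(x,r)$ in the cell has $r-y(x)\in[(c-1)\delta,(c+2)\delta]$. Hence
$$\bar a-3c_f\delta\le\sigma(r-y(x))\le\bar a.\tag{8}$$
The upper bound also holds for every period in $\mathcal T_c$.

*Locating the cutoff.* For an interval $I$, let $\nu(I)$ be the probability that $s^+$ or $s^-$ lies in $I$. This set function is subadditive, and $\nu(I)\le N|I|$.

If $p_c\ge1$ and $\nu([\bar a,1])\ge L/p_c$, choose $a'\in[\bar a,1]$ with $\nu([\bar a,a'])=L/p_c$. With probability at least $1-e^{-L}$, some probe period in the cell has a top-two signal in $[\bar a,a']$. By (8) that buyer bids, and so
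$$\lambda_c\le b(a')+\delta.\tag{9}$$
In all other cases put $a'=1$; we will not use (9) there. In either case, the window $W=[\bar a-5c_f\delta,\ a'+2c_f\delta]$ satisfies
$$\nu(W)\le\frac{2L}{1+p_c}+7Nc_f\delta .$$

*Bids outside the window are classified correctly.* Take $t\in\mathcal T_c$. Let $s\notin W$ be one of its top two signals, and let $e$ be the corresponding residual. We claim that $e\ge\lambda_c$ exactly when $s\ge\bar a$.

- Suppose $s>a'+2c_f\delta$. Then $a'<1$, so (9) applies. The buyer bids, and $e\ge b(s)-\delta>b(a')+\delta\ge\lambda_c$.
- Suppose $s<\bar a-5c_f\delta$. By (8), every probe bid in the cell comes from a signal above $s+2c_f\delta$. Its residual exceeds $b(s)+\delta\ge e$. Hence $e<\lambda_c$, also when $e=-\infty$ or $\lambda_c=+\infty$.

*Averaging.* Call $t\in\mathcal T_c$ ambiguous if $s_t^+$ or $s_t^-$ lies in $W$. Compare the three summands in step 4 with
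$$\mathbb I\{s_t^+\ge\bar a>s_t^-\},\qquad\mathbb I\{s_t^-\ge\bar a\},\qquad b(s_t^-)\mathbb I\{s_t^-\ge\bar a\}.$$
They differ by at most $\delta$ in unambiguous periods, and by at most $2$ in ambiguous ones.

Put $\mu=\sqrt{L/(1+m_c)}$. Apply Hoeffding's inequality to these three variables and to the indicator of ambiguity. With probability at least $1-8e^{-L}$, all four averages are within $\mu$ of their means. By (8), replacing $\bar a$ by $\sigma(r-y(x))$ changes $P$, $S$ and $M$ by at most $3Nc_f\delta$. Each estimation error is thus at most
$$\delta+2(\nu(W)+\mu)+\mu+3Nc_f\delta\le18\,\omega(x,r),$$
simultaneously for all pairs in the cell. A union bound over at most $5/\delta$ cells gives the stated probability. The revenue error is at most $54\omega+\delta\le55\omega$. ∎

### C.3. Proof of Lemma 3

Write $n=n_\ell$ and $\delta=\delta_\ell$.

*Probe counts.* Let $\psi_t(x)$ be the largest value of $1/(1+\text{probe count})$ over the cells of $A_\ell(x)$, just before probe period $t$. Let $\psi(x)$ be the same quantity at the end of the phase. Counts only increase, and $x_t$ is independent of the earlier counts. Hence $\mathbb E\psi(x)\le\mathbb E\psi_t(x)=\mathbb E\psi_t(x_t)$.

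The policy probes a cell that attains $\psi_t(x_t)$. Therefore
$$\sum_t\psi_t(x_t)=\sum_c\sum_{j=1}^{p_c}\frac1j\le\frac5\delta(1+\log n)\le\frac{5L}\delta ,$$
and $\mathbb E\psi(x)\le5L/(n\delta)$.

*Floor counts.* Let $\underline c(x)=c(x,\min A_\ell(x))$. Since $m_c$ is nondecreasing in $c$, every candidate at $x$ has count at least $m_{\underline c(x)}$.

Rank $\underline c(x)$ together with its $n$ i.i.d. copies from the floor periods, breaking ties at random. Its rank is uniform on $\{1,\dots,n+1\}$ and is at most $1+m_{\underline c(x)}$. Hence $\mathbb E(1+m_{\underline c(x)})^{-1/2}\le2/\sqrt n$.

By (4), $\delta\ge L/\sqrt n$. Combining the two bounds,
$$\mathbb E\bar\omega_\ell(x)\le Nc_f\delta+\frac{5L^2}{n\delta}+2\sqrt{\frac Ln}\le(Nc_f+7)\delta\le5Nc_f\delta.\qquad∎$$

### C.4. Proof of Theorem 2

Almost surely, the price exceeds the reserve exactly when at least two buyers bid. The seller thus observes the second-highest submitted bid whenever it exists.

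*Enough prices are uncensored.* Split the buyers into groups of sizes $\alpha N$ and $(1-\alpha)N$, with $\alpha\in[1/3,1/2]$. Independence and the inequality $1-z^\alpha\ge\alpha(1-z)$ give
$$S(a_0)\ge\alpha(1-\alpha)(1-a_0^N)^2\ge\frac1{72c_f^2}.$$
In the variant, set $q=1/(72c_f^2)$, and let $Y_t$ be the second-highest bid ($0$ if there is none). By (7), the proof of Lemma 1 applies with $\zeta_t=b(s_t^-)$.

Compute $\lambda_c$ from the residuals $e_t^-$ alone. The proof of Lemma 2, with $s^+$ omitted throughout, gives the same bounds for $\hat S_c$ and $\hat M_c$.

*Recovering $P$.* We have $P(a)=Na^{N-1}(1-a)$ and $S(a)=1-Na^{N-1}+(N-1)a^N$. Define $H$ on $[0,1]$ by $H(S(a))=P(a)$. Then $H(0)=0$ and
$$H'(S(a))=\frac a{(N-1)(1-a)}-1 .$$
This increases in $a$ while $S$ decreases, so $H$ is concave. Also $S(a)\le\binom N2(1-a)^2\le(N-1)^2(1-a)^2$, which gives $|H'(z)|\le z^{-1/2}$.

Let $\tilde H$ equal $H$ on $[q,1]$ and the chord of $H$ on $[0,q]$. Then $\tilde H\le H$, and $\tilde H$ has Lipschitz constant at most $2/\sqrt q\le17c_f$. In the variant, replace $\hat P_c$ by $\tilde H(\hat S_c)$, and replace $55$ by $350c_f$.

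*Regret.* Define $\widetilde{\mathsf{rev}}$ by substituting $\tilde H(S(a))$ for $P(a)$ in Proposition 1(ii). The new estimate is within $(17\cdot18c_f+37)\omega\le350c_f\omega$ of $\widetilde{\mathsf{rev}}$.

We have $\widetilde{\mathsf{rev}}\le\mathsf{rev}$, with equality at $r^\circ(x)$ by (7). So $r^\circ(x)$ maximizes $\widetilde{\mathsf{rev}}(x,\cdot)$ on the grid and survives elimination. Inequality (5) holds with $1400c_f$ in place of $220$. The bound (6) gains a factor $O(c_f)$, and now $k=O(c_f^2L)$. This gives the stated regret. ∎

### C.5. Proof of Proposition 2

In both versions of GAP, a recorded bid affects no reserve until at least $n_1\ge\sqrt T$ quiet periods have passed. A deviation that starts in period $t$ therefore leaves the reserves of periods $t,\dots,t+n_1$ unchanged.

Signals are independent over time and the rivals follow (2). So (2) maximizes buyer $i$'s expected payoff in each of these periods. In any later period, a deviation pays at most $1$, while (2) pays at least $0$ in expectation. The gain is at most $\sum_{j>n_1}\eta^j\le\eta^{\sqrt T}/(1-\eta)$. ∎

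## D. Appendix for Section 5: Proof of Theorem 3

Let contexts be uniform on $\{0,1\}$, let $\beta=0$, and let the two signals be independent. As a function of the screening level, revenue is
$$R(a)=2a(1-a)w(a)+\int_a^12(1-s)b(s)\,ds .$$

**A base instance.** Let $u_0(s,s')=(g(s)+s')/4$, where
$$g(s)=\frac{1+s^2/4}{1-s}\ \text{ on }[0,\tfrac12],\qquad g(s)=s+\frac{13}8\ \text{ on }[\tfrac12,1].$$
The function $g$ is continuous with slope at least $1$. We have $b_0=(g+s)/4$, $w_0=(g+s/2)/4$, and
$$R_0'(a)=\frac a2\Big[(1-a)g'(a)-g(a)-\frac a2\Big].$$
This vanishes on $(0,\frac12)$ and is negative on $(\frac12,1)$. Hence
$$R^*:=\max R_0=R_0(0)\ge\tfrac14\big(1+\tfrac12+\tfrac13\big)=\tfrac{11}{24}.$$
An isolation period earns at most $\max_s(1-s)(g(s)+\frac12)/4=\frac38<R^*$.

**Perturbations that change only entry.** Divide $[\frac14,\frac12]$ into $J$ intervals $I_1,\dots,I_J$ of length $h=1/(4J)$. Let $\varphi_j(s)$ be the distance from $s$ to the complement of $I_j$. Put
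$$\chi(s')=(\tfrac14-s')_+-\tfrac14(s'-\tfrac12)_+,\qquad u_j(s,s')=u_0(s,s')+\tfrac14\varphi_j(s)\chi(s').$$
The slope of $u_j$ is at least $3/16$ in $s$ and is positive in $s'$. Its range is $[\frac14,\frac{29}{32}]$. So it is a valid instance with $c_f=6$.

Since $\chi$ vanishes on $[\frac14,\frac12]$, we have $b_j=b_0$. Since $\int_0^1\chi=0$, bids in isolation are unchanged. The seller's prior information is therefore the same in all instances. On the other hand,
$$w_j(s)=w_0(s)+\frac{\varphi_j(s)}{128s},\qquad R_j(a)=R_0(a)+\frac{(1-a)\varphi_j(a)}{64},$$
so $\max R_j\ge R^*+h/256$.

Let $Q_j$ be the interior of $w_0(I_j)$. These sets are disjoint. A reserve outside $Q_j$ has the same screening level under $u_0$ and $u_j$, and earns at most $R^*$. For a reserve in $Q_j$, both screening levels lie in $I_j$.

Let $T_j$ count the non-isolation periods with a reserve in $Q_j$. Under $u_j$, every period has nonnegative expected regret, and each uncounted period has at least $h/256$. Writing $\mathbb P_j$ for probability under $u_j$, we obtain
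$$\mathbb P_j(T_j\le T/2)\ge\tfrac12\quad\Longrightarrow\quad\mathsf{Regret}(T)\ge\frac T{4096J}\ \text{ under }u_j.\tag{10}$$
On every run, $\sum_jT_j\le T$, and at most one $j$ has $T_j>T/2$.

**Part (i).** Take $J=4\min\{K,\lceil\sqrt T\rceil\}$. Run the policy under $u_0$ and $u_j$ with the same contexts, signals and internal randomness. The runs can first differ only in a period whose reserve is in $Q_j$ and in which a signal falls in $I_j$. They therefore differ with probability at most
$$\min\{2h\,\mathbb E_0T_j,\ \mathbb P_0(T_j\ge1)\}.$$
Averaged over $j$, this is at most $\min\{T/(2J^2),K/J\}\le\frac14$. The average of $\mathbb P_0(T_j>T/2)$ is at most $1/J\le\frac14$. Some $j$ thus satisfies the hypothesis of (10), and its regret is $\Omega(T/K+\sqrt T)$.

**Part (ii).** Take $J=8\lceil(T/\Delta)^{1/3}\rceil$, which is at least $8/\Delta$. Call a signal $s$ a breakpoint if $b_0(s)$ is a multiple of $\Delta$. There are at most $1/\Delta$ breakpoints.

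Call $j$ good if $[\min I_j,\ \max I_j+\Delta/16]$ contains no breakpoint. Each breakpoint rules out at most $\Delta/(16h)+2$ indices. So at most $J/4+2/\Delta\le J/2$ indices are not good.

Fix a good $j$ and a reserve in $Q_j$. The law of one buyer's recorded action differs between $u_0$ and $u_j$ at two outcomes only: abstention and the lowest rounded bid. Under both instances, these have probabilities at least $1/4$ and $\Delta/16$, and each probability changes by at most $h$. Bounding Kullback–Leibler divergence by $\chi^2$-divergence, the period contributes at most
$$2h^2(4+16/\Delta)\le40h^2/\Delta .$$
Other periods contribute nothing. By the chain rule, the divergence of $\mathbb P_0$ from $\mathbb P_j$ on the seller's history, averaged over good $j$, is at most
$$\frac{40h^2}\Delta\cdot\frac{2T}J=\frac{5T}{\Delta J^3}\le\frac5{512}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is below $\frac14$. The average of $\mathbb P_0(T_j>T/2)$ over good $j$ is at most $2/J\le\frac14$. So (10) applies to some $j$ and gives $\Omega(\Delta^{1/3}T^{2/3})$. ∎

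## E. Supplementary Lemmas

**Lemma 4 (Milgrom and Weber 1982, Theorem 5).** *If $Z_1,\dots,Z_N$ are affiliated and $f$ is nondecreasing, then $\mathbb E[f(Z)\mid a_i\le Z_i\le a_i'\text{ for all }i]$ is nondecreasing in every $a_i$ and every $a_i'$.*

For a positive continuous density and continuous $f$, degenerate intervals are covered by taking limits.

**Lemma 5 (Mohri, Rostamizadeh and Talwalkar 2018, Theorem 3.3 and Lemma 5.7).** *Let $Z_1,\dots,Z_B$ be i.i.d., and let $\Phi$ be a class of functions bounded by $C$ in absolute value. Let*
$$\mathfrak R=\mathbb E\sup_{\phi\in\Phi}\frac1B\sum_i\varepsilon_i\phi(Z_i),$$
*where the $\varepsilon_i$ are independent uniform signs. With probability at least $1-e^{-L}$,*
$$\sup_{\phi\in\Phi}\Big(\mathbb E\phi-\frac1B\sum_i\phi(Z_i)\Big)\le2\mathfrak R+C\sqrt{2L/B}.$$
*Composing each $\phi(Z_i)$ with a 1-Lipschitz map, which may depend on $Z_i$ but not on $\phi$, does not increase $\mathfrak R$.*
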